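\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\natt}{n_{\mathrm{att}}}

\title{The Entropy-Rate Law for Watermark Attribution\\[3pt]
\large A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long must a text be before a distortion-free watermark can name its author among $N$ users?
\citet{li2026} showed that the answer is $(1+o(1))\log N/h$ tokens for every stationary ergodic source
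of entropy rate $h>0$. They obtain the upper bound from the Shannon--McMillan--Breiman theorem, and the
lower bound from Fano's inequality and concavity of entropy.

We prove the whole theorem from two one-line inequalities. The first compares the surprisal of a text with
the log-loss of a finite-memory model. It shows that the root mean square of the surprisal grows no faster
than its mean, so the surprisal concentrates. The second says that any single text contributes at most $1/N$
to the probability of naming the right user. It gives the converses for random keys and for fixed keys, and
the strong converse. The proof uses no mutual information, martingale or pointwise ergodic theorem. Its only
ergodic input is von Neumann's mean ergodic theorem, whose short proof is included.
\end{abstract}

\section{Introduction}

Take a generator that emits fair bits, and let each of $N$ users hold a key that fixes the $n$ bits generated
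for them. An innocent user's string equals the observed one with probability $2^{-n}$, so matching strings errs
with probability at most $N2^{-n}$. On the other hand there are only $2^n$ strings, and each can be credited to
only one user, so no rule succeeds with probability above $2^n/N$. Attribution becomes possible at
$n\approx\log_2N$.

The main theorem of \citet[Theorem~3.6]{li2026} extends this threshold to all stationary ergodic sources, with
a false-accusation guarantee for each innocent user. We give a proof that stays close to the coin example.

\paragraph{One comparison.} Both halves of the example survive when $2^{-n}$ is replaced by the probability
$p(X)$ of the observed text. The real work is to show that the surprisal $-\log p(X)$ is close to $nh$. For any
other law $Q$, the inequality $\log z\le\sqrt z$ gives
\[
  0\ \le\ -\log p(X)\ \le\ -\log Q(X)+\sqrt{Q(X)/p(X)},
\]
and the last term has mean square at most $1$. When $Q$ has finite memory, $-\log Q(X)$ is an ergodic sum.
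Taking $L^2$ norms then bounds the root mean square of the surprisal by $nh+o(n)$. Its mean is at least $nh$,
so its variance is $o(n^2)$.

\paragraph{Contributions.} The theorem is known, and the contribution is its proof.
\begin{itemize}
\item \textbf{Concentration from one side (Proposition~\ref{prop:conc}).} The comparison above controls both
tails of the surprisal. It also proves that the entropy rate exists as a limit.
\item \textbf{All converses from one bound (Proposition~\ref{prop:text}).} The bound holds for any law of the
keys, so random and fixed keys need no separate treatment.
\item \textbf{The theorem at full strength (Theorem~\ref{thm:main}).} We recover every part of the July 2026
statement. We also recover the sharp constant at each fixed error and the weaker hypotheses on the keys, which
Li et al.\ added in a revision.
\end{itemize}

\paragraph{What is borrowed and what is added.} The statement and the decoder are those of \citet{li2026}. Their
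false-positive bound is a one-line instance of the threshold argument of \citet{shannon1957}, and we keep it.
Concentration of the surprisal is the theorem of \citet{mcmillan1953}, and approaching it through a
finite-memory model is classical \citep{gallager1968,algoet1988}. The per-text bound is an
information-spectrum converse \citep{verdu1994}, whose summed form appears for watermarks in
\citet{he2025,he2026}. We add the second-moment shortcut, which we have not seen elsewhere, and the derivation
of every converse in the theorem from the per-text bound.

\paragraph{Organization.} Section~\ref{sec:model} gives the model. Section~\ref{sec:results} proves the two
propositions and states the theorem. Sections~\ref{sec:related} and~\ref{sec:discussion} compare the proof with
earlier ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} has the remaining proofs.

\section{Model: attribution from a registry}\label{sec:model}

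\paragraph{Source and surprisal.} Let $Y=(Y_1,Y_2,\dots)$ be a process on a finite alphabet $\Sigma$, and let
$T$ be the left shift on $\Sigma^{\mathbb N}$. The source is \emph{stationary} if $T$ preserves its law. It is
\emph{ergodic} if every measurable $g$ with $g\circ T=g$ almost surely is almost surely constant. Write
$p(y_1^n)=\Pr[Y_1^n=y_1^n]$ and $p(a\mid w)=p(wa)/p(w)$. When $p(w)=0$, let $p(\cdot\mid w)$ be any law on
$\Sigma$. With natural logarithms, put
\[
  \imath(y)=-\log p(y),\qquad \imath_n=\imath(Y_1^n),\qquad H_n=\E\,\imath_n,\qquad
  h_n=H_n/n,\qquad h=\inf_{n\ge1}h_n,
\]
and $\imath_0=H_0=0$. We will see that $h=\lim h_n$, so $h$ is the usual entropy rate. We write $H(\pi)$ for the
entropy of a law $\pi$, and $\norm{Z}=(\E Z^2)^{1/2}$.

\paragraph{Keys and rules.} A scheme assigns to each key $k$ a law $P^k$ on $\Sigma^n$. The \emph{registry} is
$\kappa=(k_1,\dots,k_N)$. The author $U$ is uniform on $[N]$ and independent of $\kappa$, and given $(U,\kappa)$
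the text $X$ has law $P^{k_U}$. The scheme is \emph{distortion-free} if $\E P^{k_v}(x)=p(x)$ for all $v$ and $x$.
In that case $X$ has law $p$, and $\imath(X)$ has the law of $\imath_n$.

An attribution rule outputs $\hat U=G(X,\kappa,\omega)\in[N]\cup\{\bot\}$, where $\omega$ denotes its own
independent coins and $\bot$ means abstention. Its error is $P_e=\Pr[\hat U\ne U]$. Let $\natt(N,\varepsilon)$
be the least $n$ at which some rule has $P_e\le\varepsilon$.

\begin{definition}[Sampler and threshold decoder]\label{def:scheme}
The keys are independent, and each is a sequence of independent uniform variables on $[0,1]$. Key $k$ generates
its $t$-th token by applying the inverse distribution function of $p(\cdot\mid x_1^{t-1})$ to $k(t)$
\citep{kuditipudi2023}. Call the resulting string $X(k)$.

Given $\delta\in(0,1)$, put $\tau=\log(N/\delta)$. User $v$ \emph{passes} if $P^{k_v}(X)>e^\tau p(X)$. The
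\emph{threshold decoder} returns any user who passes, and abstains if there is none.
\end{definition}

This sampler is distortion-free, since $\Pr[X(k)=x]=\prod_tp(x_t\mid x_1^{t-1})=p(x)$. Its law $P^k$ is the
point mass at $X(k)$, so
\begin{equation}\label{eq:pass}
  v\text{ passes}\quad\Longleftrightarrow\quad X(k_v)=X\ \text{ and }\ \imath(X)>\tau .
\end{equation}
The decoder is therefore exactly that of \citet{li2026}. We state it as a likelihood-ratio test so that it also
applies to randomized schemes.

\subsection{Useful tools}

We need one classical fact. Its proof is recalled in Appendix~\ref{app:met}.

\begin{fact}[Mean ergodic theorem; \citealp{neumann1932}]\label{fact:met}
For a stationary ergodic source and a bounded measurable $f$,
$\frac1n\sum_{j=0}^{n-1}f\circ T^j\to\E f$ in $L^2$.
\end{fact}

\section{Results}\label{sec:results}

The first proposition concerns only the source. The second concerns only the attribution problem, and assumes
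nothing about the source.

\subsection{The surprisal has small variance}

\begin{proposition}[Concentration]\label{prop:conc}
For a stationary ergodic source, $h_n\to h$ and $\norm{\imath_n/n-h}\to0$.
\end{proposition}

\begin{proof}
Fix $r\ge0$. For $n>r$, let $Q$ be the law on $\Sigma^n$ that remembers only the last $r$ tokens:
\[
  Q(y_1^n)=p(y_1^r)\prod_{t=r+1}^{n}p(y_t\mid y_{t-r}^{t-1}).
\]
Put $f=-\log p(Y_{r+1}\mid Y_1^r)=\imath_{r+1}-\imath_r$. Outside a null set, $f$ is nonnegative and takes
finitely many finite values. Evaluate $p$ and $Q$ at $Y_1^n$. Since $\log z\le\sqrt z$, almost surely
\begin{equation}\label{eq:compare}
  0\ \le\ \imath_n\ =\ -\log Q+\log\frac Qp\ \le\ \imath_r+\sum_{j=0}^{n-r-1}f\circ T^j+\sqrt{\frac Qp}.
\end{equation}
The last term has norm at most $1$, because $\E[Q/p]=\sum_{y:\,p(y)>0}Q(y)\le1$. Take norms in
\eqref{eq:compare} and divide by $n$. The triangle inequality and Fact~\ref{fact:met} give
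\[
  L:=\limsup_{n\to\infty}\frac{\norm{\imath_n}}n\ \le\ \E f\ =\ H_{r+1}-H_r .
\]
Averaging over $r=0,\dots,m-1$ gives $L\le h_m$ for every $m$, so $L\le h$. But
$h\le h_n\le\norm{\imath_n}/n$. Hence both $h_n$ and $\norm{\imath_n}/n$ tend to $h$, and
\[
  \norm{\imath_n/n-h}^2=\norm{\imath_n}^2/n^2-2hh_n+h^2\ \longrightarrow\ 0. \qedhere
\]
\end{proof}

\subsection{One text names one user}

\begin{proposition}[Per-text bound]\label{prop:text}
Take any scheme, any law of the registry and any rule. Let $\pi$ be the law of $X$, and for $\pi(x)>0$ let
$s(x)=\Pr[\hat U=U\mid X=x]$. Then
\begin{equation}\label{eq:text}
  \pi(x)\,s(x)\ \le\ 1/N,
\end{equation}
and consequently
\begin{equation}\label{eq:entropy}
  (1-P_e)\log N\ \le\ H(\pi)+1/e .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$. If $X=x$ and $\hat U=U$, then $G(x,\kappa,\omega)=U$. This last event has probability at most $1/N$,
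because $U$ is uniform and independent of $(\kappa,\omega)$. That proves \eqref{eq:text}.

If $s=s(x)>0$, take logarithms in \eqref{eq:text} and multiply by $s\le1$:
\[
  s\log N\ \le\ s\log\frac1{\pi(x)}+s\log\frac1s\ \le\ \log\frac1{\pi(x)}+\frac1e .
\]
The outer inequality also holds when $s=0$. Averaging it over $x\sim\pi$ gives \eqref{eq:entropy}.
\end{proof}

\subsection{The entropy-rate law}

Parts (i)--(iii) below follow the numbering of \citet{li2026}. Part (iv) is the strong converse of their
revision.

\begin{theorem}[Attribution takes $(1+o(1))\log N/h$ tokens; \citealp{li2026}]\label{thm:main}
Let the source be stationary ergodic with $h>0$, and use Definition~\ref{def:scheme}. Limits are taken as
$N\to\infty$, and $\delta\in(0,1)$ may depend on $N$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(False positives.)} For every $n$ and all $u\ne v$, the threshold decoder satisfies
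\[
  \Pr\bigl[\hat U=v\bigm| U=u,\ (k_w)_{w\ne u}\bigr]\ \le\ \delta/N .
\]
This holds for an arbitrary law $p$, and for every distortion-free scheme with independent keys, randomized or
not. In particular it holds on average over the keys.
\item \textbf{(Completeness.)} For fixed $\alpha>0$, $\Pr[\imath(X)>\tau]\to1$ uniformly over
$n\ge(1+\alpha)\tau/h$.
\item \textbf{(Achievability and converse.)} At the lengths in (ii), the threshold decoder has
$P_e\le\delta+o(1)$. Conversely, any rule with $P_e\le2\delta$ has
\[
  n\ \ge\ \frac{(1-2\delta)\log N}{h_n}-\frac1{eh}.
\]
For a fixed registry, put $\hat p_\kappa=\frac1N\sum_vP^{k_v}$ and suppose that
$H(\hat p_\kappa)\le nh_n+o(\log N)$, which is automatic when $p$ is uniform. Then any rule with
$P_e\le2\delta$ has $n\ge(1-2\delta-o(1))\log N/h_n$.
\item \textbf{(Strong converse.)} For fixed $\alpha\in(0,1)$, $P_e\to1$ uniformly over all rules and all
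$n\le(1-\alpha)\log N/h$.
\end{enumerate}
Hence $\natt(N,\varepsilon)=(1+o(1))\log N/h$ for every fixed $\varepsilon\in(0,1)$. If $\delta\to0$ with
$\log(1/\delta)=o(\log N)$, then $(1+o(1))\log N/h$ tokens are necessary and sufficient for vanishing error at
per-innocent level $\delta/N$.
\end{theorem}

\begin{proof}[Proof sketch]
The texts on which a given user passes have $p$-mass at most $e^{-\tau}$, which gives (i). The author passes
once $\imath(X)>\tau$, so Proposition~\ref{prop:conc} gives (ii), and a union bound gives achievability. The
converses in (iii) are \eqref{eq:entropy} with $\pi=p$ and with $\pi=\hat p_\kappa$. For (iv), inequality
\eqref{eq:text} reads $s(X)\le e^{\imath(X)}/N$, and Proposition~\ref{prop:conc} applies again. The full proof
is in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The $o(1)$ in the error is needed]
When $\delta\to0$, the error $\delta+o(1)$ cannot in general be improved to $O(\delta)$. Take the stationary
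binary renewal process whose gaps between ones have probabilities proportional to $j^{-3}$, $j\ge1$. It is
ergodic with $h>0$, and $p(0^n)\ge c/n$ for some $c>0$. By \eqref{eq:text}, every rule has $P_e\ge c/n-1/N$. At
$n=O(\log N)$ this is much larger than $\delta=e^{-\sqrt{\log N}}$.
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{The attribution law.} The closest work is \citet{li2026}. Their revision adds one-shot surprisal
bounds and a strong converse. It also notes that pairwise independent keys suffice for the decoder, and
identically distributed keys for the converse. We claim none of these statements, and their one-shot bounds may
overlap with \eqref{eq:text}. The step-by-step comparison below is with the July 2026 proof. For the revision we
rely on the summary in its opening sections, where Fano's inequality is still listed among the tools.

\paragraph{Multi-bit watermarking.} \citet{he2025,he2026} found the entropy rate earlier for jointly designed
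encoders and decoders. For $N$ messages and false-alarm level $a$, their optimal distortion-free error is
$\sum_x(p(x)-a/N)_+$. At $a=1$ this is the lower bound obtained by summing \eqref{eq:text} over $x$. For the
rate itself they use Fano's inequality and typical sets. Proposition~\ref{prop:text} shows that the per-text
bound already contains the Fano-type estimate.

\paragraph{Equipartition.} \citet{mcmillan1953} proved that $\imath_n/n\to h$ in $L^1$, and
\citet{breiman1957} proved almost sure convergence. \citet{kieffer1974} gave a simple proof of a generalization
of McMillan's theorem. The sandwich proof of \citet{algoet1988} uses the same model $Q$ and the same bound
$\E[Q/p]\le1$ as we do. It then handles the other tail with the infinite past and martingale convergence. The
principle that no code length falls much below the surprisal is associated with \citet{barron1985}.

The nearest argument to Proposition~\ref{prop:conc} is that of \citet[Section~3.5]{gallager1968}, which also
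avoids martingales. It approximates $\log p$ by $\log Q$ from both sides, by estimating $\E|\log(Q/p)|$ and using
the convergence of the conditional entropies. Working in $L^2$ removes both of those steps.

\section{Discussion}\label{sec:discussion}

\paragraph{What became simpler.} Part (ii) is itself a concentration statement, so every proof of the theorem
must establish one or cite one. The original proof cites it. Ours proves it in one paragraph, and
Table~\ref{tab:compare} lists the resulting changes.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}p{0.21\textwidth}p{0.44\textwidth}p{0.28\textwidth}@{}}
\toprule
Step & Li et al.\ (July 2026) & This paper\\
\midrule
False positives & Change of measure & The same\\
Completeness & Shannon--McMillan--Breiman, cited; usually proved from the pointwise ergodic theorem and
martingale convergence & \eqref{eq:compare} and the mean ergodic theorem\\
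$h\le h_n\to h$ & Monotonicity of $h_n$, quoted & By-product of \eqref{eq:compare}\\
Random-key converse & Fano given the registry, a mutual-information bound, then Jensen over the registry &
\eqref{eq:text}\\
Fixed-key converse & Fano and a mutual-information bound & \eqref{eq:text}\\
Strong converse & Not stated & \eqref{eq:text} and concentration\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.} Proposition~\ref{prop:conc} does not give almost sure convergence, which the theorem
does not need. The model is unchanged from \citet{li2026}: the decoder knows $p$ and the registry, and it reads
an unedited text. We prove nothing about robustness to edits.

\section{Conclusion}\label{sec:conclusion}

Whether a text can be attributed depends on how $p(X)$ compares with $1/N$, as it does for fair bits. Ergodicity
is needed only to place $-\log p(X)$ near $nh$, and an upper bound on a second moment is enough for that.

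\appendix
\section{Deferred proofs}\label{sec:proofs}

\subsection{The entropy-rate law}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) False positives.} Condition on $U=u$ and on the keys $(k_w)_{w\ne u}$. The key $k_u$ is independent of
these, so $X$ still has law $p$. The set $A_v=\{x:P^{k_v}(x)>e^\tau p(x)\}$ is now fixed, and $v$ passes with
probability
\[
  p(A_v)\ \le\ e^{-\tau}P^{k_v}(A_v)\ \le\ \delta/N .
\]
The decoder returns $v$ only if $v$ passes.

\emph{(ii) Completeness.} If $n\ge(1+\alpha)\tau/h$, then
$\Pr[\imath(X)\le\tau]\le\Pr[\imath_n/n\le h/(1+\alpha)]$. The right side depends only on $n$ and $\alpha$, and
it tends to $0$ as $n\to\infty$ by Proposition~\ref{prop:conc} and Chebyshev's inequality. Every such $n$ is at
least $\log N/h$, so the convergence is uniform in $n$ and $\delta$.

\emph{(iii) Achievability.} An error requires that the author fails to pass or that an innocent user passes.
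Since $X=X(k_U)$, \eqref{eq:pass} and the computation in (i) give
\[
  P_e\ \le\ \Pr[\imath(X)\le\tau]+(N-1)\,\delta/N\ \le\ \delta+o(1).
\]

\emph{(iii) Converse.} With random keys $X$ has law $p$, so \eqref{eq:entropy} gives
$(1-2\delta)\log N\le nh_n+1/e$. Divide by $h_n$ and use $h_n\ge h$. With a fixed registry $X$ has law
$\hat p_\kappa$, so \eqref{eq:entropy} and the hypothesis give $(1-2\delta)\log N\le nh_n+o(\log N)$. When $p$ is
uniform, the hypothesis holds because $H(\hat p_\kappa)\le n\log|\Sigma|=nh_n$. If $\limsup\delta<\frac12$,
either bound forces $n\to\infty$, and so $h_n=(1+o(1))h$.

\emph{(iv) Strong converse.} Put $m=\lfloor(1-\alpha)\log N/h\rfloor$. For $n\le m$ we have
$\imath_n\le\imath_m$, since extending a string cannot raise its probability. By \eqref{eq:text} with $\pi=p$,
\[
  1-P_e\ =\ \E\,s(X)\ \le\ \E\min\{1,e^{\imath_n}/N\}\ \le\ \E\min\{1,e^{\imath_m}/N\}.
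\]
By Proposition~\ref{prop:conc}, $\imath_m/\log N\to1-\alpha$ in probability. Hence $e^{\imath_m}/N\to0$ in
probability, and the last expectation tends to $0$.

\emph{The rate.} Fix $\varepsilon,\alpha\in(0,1)$. Part (iv), and achievability with $\delta=\varepsilon/2$, give
for large $N$
\[
  (1-\alpha)\frac{\log N}h\ <\ \natt(N,\varepsilon)\ \le\
  \Bigl\lceil(1+\alpha)\frac{\log(2N/\varepsilon)}h\Bigr\rceil .
\]
As $\alpha$ is arbitrary, $\natt(N,\varepsilon)=(1+o(1))\log N/h$. Now let $\delta\to0$ with
$\log(1/\delta)=o(\log N)$, so that $\tau=(1+o(1))\log N$. Achievability holds for each fixed $\alpha$, and
therefore along a sequence $\alpha_N\to0$ that decreases slowly enough. This gives error $\delta+o(1)\to0$ at
length $(1+o(1))\log N/h$, with the guarantee (i). Necessity is (iv).
\end{proof}

\noindent\emph{Scope of the hypotheses.} If the keys are only pairwise independent, condition in (i) on $U=u$
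and $k_v$ alone. Each innocent user still passes with probability at most $\delta/N$, so achievability is
unchanged. The converses use no independence between keys. Finally, for a randomized scheme one could instead
call $v$ consistent with $X$ when an independent run of $v$'s sampler reproduces $X$, and accept $v$ if also
$\imath(X)>\tau$. Counting each user's sampling coins as part of the key makes this the test \eqref{eq:pass} for
a deterministic scheme, so (i) covers that decoder too.

\subsection{The mean ergodic theorem}\label{app:met}

This is the convexity argument of \citet{birkhoff1939} and \citet{riesz1941}.

\begin{proof}[Proof of Fact~\ref{fact:met}]
Let $C$ be the closed convex hull of $\{f\circ T^j:j\ge0\}$ in $L^2$. As a nonempty closed convex subset of a
Hilbert space, $C$ has a unique point of least norm. Composition with $T$ preserves norms and maps $C$ into $C$,
so it fixes that point. By ergodicity the point is a constant. The constant is $\E f$, since every element of
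$C$ has mean $\E f$.

Given $\eta>0$, we can therefore choose a finite convex combination $g$ of shifts of $f$ with
$\norm{g-\E f}\le\eta$. By the triangle inequality, $\norm{\frac1n\sum_{j<n}g\circ T^j-\E f}\le\eta$. The sums
$\sum_{j<n}(f-g)\circ T^j$ telescope, so they are bounded uniformly in $n$. Thus
$\limsup_n\norm{\frac1n\sum_{j<n}f\circ T^j-\E f}\le\eta$, and $\eta$ is arbitrary.
\end{proof}

\end{document}
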